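\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{\bfseries A Sharp Complexity Threshold for Stationary Points\\ of Weakly Convex Image Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study image denoising with a quadratic data term and a weakly convex penalty on the differences of neighboring pixels. Variable smoothing finds an $\varepsilon$-approximate stationary point of this model in time polynomial in $1/\varepsilon$. We ask when time polynomial in $\log(1/\varepsilon)$ is possible. For the minimax concave penalty with parameter $\xi$, the energy is convex on every grid exactly when $\xi\ge8$, and it can then be minimized in polynomial time. We prove that, for every fixed rational $\xi<8$, finding an approximate stationary point is CLS-complete, finding a local minimizer is PLS-hard, and finding a global minimizer is NP-hard. The penalty and the grid structure are fixed, so the whole instance is encoded in the noisy image. Stationary points become CLS-hard at the same threshold for the logarithmic, fractional and exponential penalties.
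\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the image denoising problem
\begin{equation}\label{eq:main}
\min_{x\in\R^\Omega}\ \cL(x)=\frac12\|x-b\|^2+\sum_{e}r\big((Dx)_e\big),
\end{equation}
where $\Omega=\{1,\dots,N\}^2$ is the pixel grid, $b$ is the noisy image, $e$ runs over the pairs of horizontally or vertically adjacent pixels, and $(Dx)_e$ is the forward difference along $e$. The choice $r=\lambda|\cdot|$ gives anisotropic total variation. To reduce the loss of contrast, it is often replaced by a weakly convex function such as the minimax concave penalty (MCP) \cite{Z},
\begin{equation}\label{eq:mcp}
r(t)=\begin{cases}\lambda|t|-t^2/(2\xi),&|t|\le\xi\lambda,\\ \xi\lambda^2/2,&|t|>\xi\lambda.\end{cases}
\end{equation}

One way to handle \eqref{eq:main} is to keep the concavity so mild that $\cL$ remains convex. This idea goes back to Blake and Zisserman \cite{BZ}. It underlies the convex--nonconvex models of Lanza et al.\ \cite{LMS} and the convergence theory of M\"ollenhoff et al.\ \cite{MSMC}. Since $\|D\|^2$ increases to $8$ as $N\to\infty$, it requires $\xi\ge8$.

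The other way is to allow any $\xi$ and to settle for a stationary point, as in the PALM algorithm of Bolte et al.\ \cite{BST}. B\"ohm and Wright \cite{BW} showed that variable smoothing reaches $\varepsilon$-approximate stationarity in $\mathcal O(\varepsilon^{-3})$ iterations. Long et al.\ \cite{LZLDP} obtained this order for coupled problems $f(x)+g(Ay)+H(x,y)$, and tested their method on a split form of \eqref{eq:main}--\eqref{eq:mcp}. These bounds are exponential in the number of requested digits. Lower bounds for first-order oracles, such as \cite{LLX}, do not say whether this is necessary for an explicit model like \eqref{eq:main}.

Known hardness results for related models concern global minimization, and they encode the instance in a general matrix \cite{AW,CGW} or in general data costs \cite{BVZ}. For stationary points, the closest result is due to Fearnley et al.\ \cite{FGHS2}. They proved that finding a Karush--Kuhn--Tucker (KKT) point of a quadratic function on a box is complete for the class $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$, which captures gradient descent on general smooth functions \cite{FGHS1}. Deligkas et al.\ \cite{DFI} treated polynomially bounded coefficients. In both works the Hessian is chosen by the reduction. Problem \eqref{eq:main} gives no such freedom, because its interactions are planar, identical and attractive.

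Motivated by \cite{BW,LZLDP}, we show that the convexity threshold of \eqref{eq:main} is also its computational threshold (Theorem~\ref{t:main}). For every rational $\xi<8$, however close to $8$, an algorithm that finds \emph{any} $\varepsilon$-approximate stationary point in time polynomial in the input length and $\log(1/\varepsilon)$ would solve every problem in CLS in polynomial time. To our knowledge, no hardness result for stationary points of \eqref{eq:main} was known for any value of $\xi$.

The proof has two parts. We first choose $b$ so that every stationary point is constant on prescribed groups of pixels. The problem then becomes a quadratic program with the form $\xi\|v\|^2-\|Dv\|^2$. We then show that the shapes of the groups alone can make this form imitate any given matrix, up to scale and with exponentially small error.

Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:stat} carries out the first part of the proof, and Section~\ref{sec:constr} contains the second part and the main theorem. Section~\ref{sec:ex} treats other penalties and the split model of \cite{LZLDP}.

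\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $D^*$ for the transpose of $D$. A function $F$ is \emph{$\rho$-weakly convex} if $F+\frac\rho2\|\cdot\|^2$ is convex, and $\partial F$ is its regular subdifferential. A \emph{KKT point} of a smooth function $F$ on a polyhedron is a point $y$ of it with $\ip{\nabla F(y)}{y'-y}\ge0$ for all feasible $y'$. The \emph{Schur complement} of a quadratic form on some of its variables is the form obtained by minimizing over the others. For a positive definite matrix, its inverse is the corresponding block of the inverse matrix.

All inputs, including tolerances, are rational numbers written in binary. The penalty is fixed and satisfies the following assumption. Constants and polynomials may depend on it.

\begin{assumption}\label{a:r}
There are rationals $\lambda,\xi>0$ such that $r(t)=\varphi(|t|)$ is $\xi^{-1}$-weakly convex, where $\varphi\in C^1[0,\infty)$, $\varphi(0)=0$, $0\le\varphi'\le\lambda$, and
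\[
\varphi'(t)=\lambda-t/\xi+\mathcal O(t^2)\quad(t\downarrow0),\qquad \varphi'(t)=\mathcal O(1/t)\quad(t\to\infty).
\]
\end{assumption}

The MCP satisfies this assumption. Replacing $\cL(x)$ by $\lambda^{-2}\cL(\lambda x)$ leaves $\xi$ unchanged, so \emph{we take $\lambda=1$ in all lemmas and proofs}. Weak convexity gives $\varphi'(t)\ge1-t/\xi$. Hence
\begin{equation}\label{eq:sub}
u\in\partial r(t)\quad\Longrightarrow\quad |u|\le1\quad\text{and}\quad ut\ge\max\{0,\ |t|-t^2/\xi\}.
\end{equation}

Let $\Phi(z)=\frac12\ip z{Hz}+\ip hz$ with $H$ symmetric. A point $z\in[0,1]^m$ is a \emph{$\delta$-KKT point} of $\Phi$ if $\partial_i\Phi(z)\le\delta$ whenever $z_i>0$, and $\partial_i\Phi(z)\ge-\delta$ whenever $z_i<1$.

\begin{lemma}[\cite{FGHS2}]\label{l:cls}
Given $\Phi$, computing an exact KKT point on $[0,1]^m$ is CLS-complete. So is computing a $\delta$-KKT point, given $\Phi$ and $\delta>0$.
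\end{lemma}

\begin{lemma}[\cite{RT,TT}]\label{l:vis}
A planar graph with $\nu$ vertices can be drawn in polynomial time on an $\mathcal O(\nu)\times\mathcal O(\nu)$ integer grid as follows. Vertices are disjoint horizontal segments. Each edge is a vertical segment that joins the segments of its endpoints and meets no other vertex segment.
\end{lemma}

\begin{lemma}\label{l:lp}
There is a polynomial $\pi$ with the following property. If some real vector satisfies a system of linear equations and inequalities of encoding length $L$ up to errors $2^{-\pi(L)}$, then the system has an exact solution, which can be computed in polynomial time.
\end{lemma}
\begin{proof}
The least possible maximal error is the value of a linear program. It has polynomial encoding length \cite{S}, so it is zero or larger than $2^{-\pi(L)}$. A solution is found by linear programming.
\end{proof}

The next lemma replaces the box by an orthant, using a standard penalty (compare \cite{AW}), and allows errors in the Hessian. Suppose that $\|H\|\le1$ and $\|h\|\le1$. Let $n=2m$ and $K\ge5n$. For $d=(z,z')\in\R^n$, define a symmetric matrix $A$ and a vector $c$ by
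\begin{equation}\label{eq:Ac}
\tfrac12\ip d{Ad}+\ip cd+\tfrac{Km}2=\Phi(z)+\tfrac K2\|z+z'-\mathbf 1\|^2.
\end{equation}
Let $\hat A$ be symmetric with $\|\hat A-A\|\le1/K$, and put $\Gamma(d)=\frac12\ip d{\hat Ad}+\ip cd$. For $d\ge0$ we have $\ip d{\hat Ad}\ge(K-2)\|d\|^2$. Since $\|c\|\le(K+1)\sqrt n$,
\begin{equation}\label{eq:dbound}
d\ge0,\quad \ip d{\hat Ad+c}\le0\quad\Longrightarrow\quad\|d\|\le2\sqrt n.
\end{equation}

\begin{lemma}\label{l:orthant}
Let $d=(z,z')$ be a KKT point of $\Gamma$ on $\R^n_+$. Set $\bar z_i=1$ if $z_i'=0$, and $\bar z_i=\min\{z_i,1\}$ otherwise.
\begin{enumerate}[(i)]
\item $\bar z$ is an $(8n/K)$-KKT point of $\Phi$.
\item If $d$ is a local minimizer and $H_{ii}<-2/K$ for all $i$, then $\bar z\in\{0,1\}^m$.
\item If $d$ is a global minimizer, then $\Phi(\bar z)\le\min_{[0,1]^m}\Phi+\mathcal O(n^2/K)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\omega=K(z+z'-\mathbf1)$ and $\eta=2\sqrt n/K<1$. By \eqref{eq:dbound}, $\|(\hat A-A)d\|\le\eta$. The KKT conditions therefore give
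\[
\partial_i\Phi(z)+\omega_i\ge-\eta,\qquad\omega_i\ge-\eta,\qquad
z_i>0\Rightarrow\partial_i\Phi(z)+\omega_i\le\eta,\qquad z_i'>0\Rightarrow\omega_i\le\eta.
\]
The second inequality shows that $z_i+z_i'>0$. Hence $|\omega_i|\le|\partial_i\Phi(z)|+1\le4\sqrt n$, and $\|\bar z-z\|\le\|\omega\|/K\le4n/K$. If $\bar z_i>0$, then $z_i>0$, so $\partial_i\Phi(z)\le2\eta$. If $\bar z_i<1$, then $z_i'>0$, so $\partial_i\Phi(z)\ge-2\eta$. This proves (i).

The second derivative of $\Gamma$ in the direction $(e_i,-e_i)$ is at most $H_{ii}+2/K$. In case (ii) this forces $z_iz_i'=0$, so $\bar z$ is binary. For (iii), compare $d$ with $(z^*,\mathbf1-z^*)$, where $z^*$ minimizes $\Phi$ on the box. By \eqref{eq:Ac}, $\Phi(z)\le\Phi(z^*)+3n/K$. Replacing $z$ by $\bar z$ costs $\mathcal O(n^2/K)$.
\end{proof}

Our last tool writes a nearly diagonal matrix as a Schur complement of a planar one. It uses the classical star--mesh transformation of electrical networks in reverse.

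\begin{lemma}\label{l:planar}
Let $k\ge1$ be an integer, $\kappa=2^k$ and $\delta=\kappa^{-2k-2}$. Let $S$ be a symmetric rational $n\times n$ matrix with $\|S-\kappa I\|\le\delta^{4n^2+3}$. In time polynomial in $k$ and the encoding length of $S$, one can compute a positive definite rational matrix $G$, of some order $\nu$, such that
\begin{enumerate}[(i)]
\item the off-diagonal part of $G$ is the adjacency matrix of a planar graph;
\item the diagonal entries of $G$ lie in $[\kappa-1,2\kappa+\nu]$;
\item the Schur complement of $G$ on the first $n$ variables is $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Regard nonzero off-diagonal entries as edge weights. A \emph{move} introduces a variable $t$ and adds $\gamma(t+\gamma^{-1}\sum_aw_av_a)^2$ to the current form in the variables $v_a$. Minimizing over $t$ undoes it. The move creates a vertex with diagonal entry $\gamma$, joins it to $a$ with weight $w_a$, and adds $w_aw_{a'}/\gamma$ to the entry $(a,a')$. In particular, it can subdivide an edge of weight $\omega$ into two edges of weights $w$ and $-\gamma\omega/w$. All our moves have $\gamma\in[\kappa,2\kappa]$ and $|w_a|\le1$, which gives positive definiteness, (ii) and (iii).

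Draw the graph of $S$ with straight edges and no triple crossings, for instance by placing the vertices greedily at integer points of a parabola. Subdivide every edge just before and just after each crossing, working from one end, with $\gamma=\kappa$ and $w=\delta^3$. An edge is subdivided at most $n^2$ times, and each time the modulus of its remaining weight grows by a factor of at most $\delta^{-4}$. So all weights now have modulus at most $\delta^3$.

Each crossing now involves two short edges $a_1a_3$ and $a_2a_4$, of weights $\omega$ and $\omega'$, whose endpoints belong to no other crossing. Make the move with $\gamma=\kappa$ and
\[
(w_{a_1},w_{a_2},w_{a_3},w_{a_4})=(\delta,\ \delta,\ -\kappa\omega/\delta,\ -\kappa\omega'/\delta).
\]
It cancels the two edges and creates a wheel with rim $a_1a_2a_3a_4$. The graph becomes planar, and all weights have modulus at most $\delta$.

Finally, for an edge of weight $\omega$, choose $j$ with $(-1)^j\omega>0$ and $\kappa^j\le1/|\omega|<\kappa^{j+2}$. Then $j>2k$, so $1/|\omega|=\gamma_1\cdots\gamma_j$ with rational $\gamma_i\in[\kappa,2\kappa]$, all but one equal to $\kappa$ or $2\kappa$. Subdivide the edge $j$ times, with $w=1$ and $\gamma=\gamma_1,\dots,\gamma_j$. The last piece has weight $(-1)^j\gamma_1\cdots\gamma_j\omega=1$, which gives (i). The number of moves and all encoding lengths are polynomial.
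\end{proof}

\section{Approximate stationary points}\label{sec:stat}

A point $x$ is stationary for \eqref{eq:main} if $x-b+D^*u=0$ for some $u$ with $u_e\in\partial r((Dx)_e)$. We use the relaxation that variable smoothing certifies \cite[Theorem~4.2]{BW}.

\begin{definition}\label{d:stat}
A point $x$ is an \emph{$\varepsilon$-approximate stationary point} of \eqref{eq:main} if there is a \emph{certificate} $(z,u)$ with $u_e\in\partial r(z_e)$ for all $e$ and
\[
\|x-b+D^*u\|\le\varepsilon,\qquad\|Dx-z\|\le\varepsilon.
\]
\end{definition}

This holds if $\operatorname{dist}(0,\partial\cL(x))\le\varepsilon$, and also if $x$ is within $\varepsilon/3$ of a stationary point. Our hardness results therefore cover both of these criteria.

For a finite set $W\subset\Z^2$, the \emph{edges of $W$} are the pairs of adjacent pixels of $W$. We keep the letter $D$ for the difference operator on these edges. We begin with a maximum principle.

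\begin{lemma}\label{l:max}
Let $\varepsilon\ge0$. Suppose that, on $W$, we have $u_ez_e\ge0$ for all $e$, $\|Dx-z\|_\infty\le\varepsilon$ and $\|x-b+D^*u\|_\infty\le5\varepsilon$. Then
$\min b-(|W|+5)\varepsilon\le x_i\le\max b+(|W|+5)\varepsilon$ for all $i\in W$.
\end{lemma}
\begin{proof}
Let $U$ be the set of pixels that can be reached from a maximizer of $x$ by steps along which $x$ drops by at most $\varepsilon$. Then $x\ge\max x-|W|\varepsilon$ on $U$. Along an edge leaving $U$, the drop exceeds $\varepsilon$, so $z_e$ is nonzero and has the sign of $(D\mathbf1_U)_e$. Thus $\ip u{D\mathbf1_U}\ge0$, and $\sum_{i\in U}(x_i-b_i)\le5\varepsilon|U|$. This gives the upper bound. The lower bound is symmetric.
\end{proof}

In all remaining lemmas we assume $\xi<8$ and put $M=\lceil160/\xi\rceil>20$.

\begin{definition}\label{d:pattern}
A \emph{pattern} is a finite set $W\subset\Z^2$ partitioned into connected sets, called \emph{cells}. An edge of $W$ is \emph{closed} if it lies within a cell, and \emph{open} otherwise. We write $\cV\subseteq\R^W$ for the space of functions that are constant on each cell, and
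\[
q(v)=\xi\|v\|^2-\|Dv\|^2.
\]
A \emph{track} is a horizontal or vertical path in $W$ that contains an open edge and whose first $M$ and last $M$ edges are closed. An \emph{admissible pattern} is a pattern together with signs $o_e\in\{-1,1\}$ on its open edges and a family of edge-disjoint tracks covering the open edges, such that the signs agree within each track. Its \emph{cone} is
\[
\cK=\{y\in\cV:\ o_e(Dy)_e\ge0\ \text{for all open }e\}.
\]
\end{definition}

The vector $s$ below plays the role of a calibration in the theory of total variation (see, e.g., \cite{BCN}). Inequality \eqref{eq:coer} is what will exclude unintended stationary points.

\begin{lemma}\label{l:calib}
For an admissible pattern one can compute a rational vector $s$ with $s_e=o_e$ on open edges, $|s_e|\le1-1/M$ on closed edges, and $\|D^*s\|_\infty\le8/M$, such that the function $\Psi(x)=\|Dx\|_1-\ip s{Dx}\ge0$ satisfies
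\begin{equation}\label{eq:coer}
\xi^{-1}\|Dx\|^2\le\tfrac12\big(\|x\|^2+\Psi(x)\big)\qquad\text{whenever }\|x\|_\infty\le10/M.
\end{equation}
\end{lemma}
\begin{proof}
On the $j$th edge of a track $T$ with $l$ edges and sign $o$, put $s^T_j=o\min\{1,j/M,(l+1-j)/M\}$, and let $s^T=0$ off $T$. Then $D^*s^T$ has $2M$ nonzero entries, each of modulus $1/M$. Let $\bar s=\sum_Ts^T$. Put $s=\bar s$ on open edges and $s=(1-1/M)\bar s$ on closed edges. A pixel lies on at most four tracks and four edges, so $\|D^*s\|_\infty\le8/M$.

Let $d=Dx$ and $g_e=|d_e|-\bar s_ed_e\ge0$. Then $\sum_eg_e\le2\Psi(x)$ and $|d_e|\le20/M$. For the restrictions $d_T,x_T$ to a track,
\[
\|d_T\|_1=\sum_{e\in T}g_e+\ip{D^*s^T}x\le\sum_{e\in T}g_e+\sqrt{2/M}\,\|x_T\|.
\]
One of the two terms on the right is at least $\frac12\|d_T\|_1$. Since $\|d_T\|^2\le\min\{\frac{20}M\|d_T\|_1,\|d_T\|_1^2\}$,
\[
\|d_T\|^2\le\frac{40}M\sum_{e\in T}g_e+\frac8M\|x_T\|^2.
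\]
An edge on no track has $d_e^2\le\frac{20}Mg_e$. Summing gives $\|d\|^2\le\frac{80}M\Psi(x)+\frac{32}M\|x\|^2$, which implies \eqref{eq:coer}.
\end{proof}

The function $\Psi$ vanishes exactly on $\cK$. More precisely,
\begin{equation}\label{eq:viol}
|(Dx)_e|\le M\Psi(x)\quad(e\text{ closed}),\qquad o_e(Dx)_e\ge-\Psi(x)\quad(e\text{ open}).
\end{equation}

Now take an admissible pattern with $W\subseteq\Omega$ and a rational $\beta\in\R^W$, and consider
\begin{equation}\label{eq:cone}
\min_{y\in\cK}\ \Pi(y)=\frac1{2\xi}q(y)-\ip\beta y.
\end{equation}
For a rational $\theta>0$, define an instance of \eqref{eq:main} by
\begin{equation}\label{eq:image}
\varepsilon=\theta^2,\qquad b=D^*s+\theta\beta\ \text{ on }W,\qquad b=\Theta\ \text{ on }\Omega\setminus W.
\end{equation}
Here $\Theta\ge18$ is an integer with $\varphi'\le\varepsilon$ on $[\Theta-10,\infty)$. We can take $\Theta=\mathcal O(1/\varepsilon)$ in general, and we take $\Theta=18$ for the MCP. Let $x[y]$ be the image equal to $\theta y$ on $W$ and to $\Theta$ elsewhere.

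\begin{lemma}\label{l:transfer}
Let $L$ be $N$ plus the encoding length of $\beta$. There is a polynomial $\pi'$ such that the following hold for the instance \eqref{eq:image} whenever $\theta\le2^{-\pi'(L)}$.
\begin{enumerate}[(i)]
\item From any rational $\varepsilon$-approximate stationary point, one can compute an exact KKT point of \eqref{eq:cone} in polynomial time. The certificate is not needed.
\item For the MCP, every stationary point equals $x[y]$ for some $y\in\cK$ with $\theta\|y\|_\infty<\xi/2$. On the set of all $y\in\cK$ satisfying this bound, $\cL(x[y])-\theta^2\Pi(y)$ is constant.
\end{enumerate}
\end{lemma}
\begin{proof}
The letter $C$ denotes quantities that do not depend on $\theta$ and are at most $2^{\operatorname{poly}(L)}$. Let $x$ have certificate $(z,u)$. For small $\theta$ we have $|b_i|\le9/M$ on $W$. By \eqref{eq:sub}, $|x_i-b_i|\le4+\varepsilon$ at every pixel. An edge between $W$ and its complement therefore has $|z_e|\ge\Theta-10$, and so $|u_e|\le\varepsilon$. From now on we restrict all vectors to $W$ and its edges. Then
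\begin{equation}\label{eq:res}
\|x-\theta\beta+D^*(u-s)\|_\infty\le5\varepsilon,
\end{equation}
and Lemma~\ref{l:max} gives $\|x\|_\infty\le10/M$. By \eqref{eq:sub}, $\ip u{Dx}\ge\|Dx\|_1-\xi^{-1}\|Dx\|^2-C\varepsilon$. Pairing the vector in \eqref{eq:res} with $x$ and using \eqref{eq:coer}, we obtain
\[
\tfrac12\big(\|x\|^2+\Psi(x)\big)\le\theta\|\beta\|\|x\|+C\theta^2.
\]
Consequently,
\begin{equation}\label{eq:local}
\|x\|\le C\theta,\qquad\Psi(x)\le C\theta^2.
\end{equation}

(i) Let $a_e=\operatorname{sign}z_e$ if $z_e\ne0$, and $a_e=u_e$ otherwise. Assumption~\ref{a:r} and \eqref{eq:local} give $|u_e-a_e+(Dx)_e/\xi|\le C\theta^2$. Let $\mathcal I$ be the set of open edges with $o_e(Dx)_e\le\varepsilon$, which can be computed from $x$. Consider the linear system in $(y,w)$
\[
\begin{aligned}
&\nabla\Pi(y)+D^*w=0,\\
&(Dy)_e=0&&\text{for closed }e,\\
&(Dy)_e=0,\quad o_ew_e\le0&&\text{for }e\in\mathcal I,\\
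&o_e(Dy)_e\ge0,\quad w_e=0&&\text{for open }e\notin\mathcal I.
\end{aligned}
\]
The pair $y=x/\theta$, $w=(a-s)/\theta$ satisfies it up to errors $C\theta$. For the first line this follows from \eqref{eq:res}, and for the conditions on $Dy$ it follows from \eqref{eq:viol} and \eqref{eq:local}. The conditions on $w$ hold exactly, because $|a_e|\le1$, and $o_ez_e>0$ for open $e\notin\mathcal I$.

The coefficients of the system do not involve $\theta$. Hence Lemma~\ref{l:lp} provides an exact solution $(y,w)$. Then $y\in\cK$, and $\ip{\nabla\Pi(y)}{y'-y}=-\ip w{Dy'}\ge0$ for all $y'\in\cK$.

(ii) For the MCP, $u_e=0$ on the edges between $W$ and its complement, so the stationarity equations split. Lemma~\ref{l:max} with zero tolerance shows that a stationary point equals $\Theta$ outside $W$. On the set $\|x\|_\infty<\xi/2$, which contains our point by \eqref{eq:local}, the energy of $W$ is
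\[
\tfrac12\|b\|^2+\theta^2\Pi(x/\theta)+\Psi(x),
\]
and the edges leaving $W$ contribute a constant. This proves the last assertion. It also shows that $-\theta\nabla\Pi(x/\theta)\in\partial\Psi(x)$ at a stationary point.

Let $\bar x_i$ be the largest $x_j$ over the pixels $j$ from which $i$ can be reached using closed edges in either direction and open edges in the direction $o_e$. Then $\bar x\in\cK$, and $\|\bar x-x\|\le C\Psi(x)$ by \eqref{eq:viol}. Since $\Psi$ is convex and $\Psi(\bar x)=0$,
\[
\Psi(x)\le\theta\|\nabla\Pi(x/\theta)\|\,\|\bar x-x\|\le C\theta\,\Psi(x).
\]
For small $\theta$ this gives $\Psi(x)=0$, that is, $x\in\cK$.
\end{proof}

\section{Proposed construction and complexity analysis}\label{sec:constr}

It remains to encode a matrix in the shape of a pattern. A \emph{rooted pattern} is a pattern with a distinguished cell, the \emph{root}, such that $q$ is positive definite on $\{v\in\cV:v=0\text{ on the root}\}$. Its \emph{stiffness} is the rational number
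\[
\min\{q(v):\ v\in\cV,\ v=1\text{ on the root}\}.
\]
As long as no new open edge appears, adding a pixel to the root raises the stiffness by $\xi$, and merging the roots of two patterns adds their stiffnesses. A \emph{short track} is a track with $2M+1$ edges. It contains exactly one open edge, so it puts no restriction on the signs.

Adding pixels changes the stiffness only in steps of $\xi$. Our first component fills in these steps. It is based on a greedy continued fraction, in the spirit of Shearer's construction of trees with prescribed spectral radius \cite{Sh}.

\begin{lemma}\label{l:tuner}
There are an integer $p$ and a rational $\sigma_0>0$, depending only on $\xi$, with the following property. Given $\sigma\in[\sigma_0,\sigma_0+\xi]$ and $\eta\in(0,\frac12]$, one can construct in polynomial time a rooted pattern, called a \emph{tuner}, with stiffness in $[\sigma,\sigma+\eta]$. It lies in a box with $2p-1$ rows and $\mathcal O(\log(1/\eta))$ columns whose lower left pixel belongs to the root. Its open edges are covered by edge-disjoint short tracks.
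\end{lemma}
\begin{proof}
Let $p=\lceil2\xi^2(2M+2)\rceil$, $k_*=\xi(2M+2)p$ and $\sigma_0=k_*+p$. Then $p/k_*\le\frac12$ and $k_*\ge\xi$. As $k$ ranges over $[k_*,2k_*]$, the number $p^2/k$ covers an interval of length $p^2/(2k_*)\ge\xi$. Starting from $k_1=\sigma-p\in[k_*,2k_*]$, we can therefore choose integers $m_j$ and rationals $k_{j+1}\in[k_*,2k_*]$ with
\[
k_j=\xi m_j-2p-p^2/k_{j+1}\qquad(1\le j<l).
\]
Put $m_l=\lceil(k_l+p)/\xi\rceil$. All $m_j$ are at least $(2M+2)p$ and at most a constant, so the encoding length of $k_j$ grows linearly in $j$.

Cell $j$ is a rectangle with $p$ rows and $\lfloor m_j/p\rfloor\ge2M+2$ columns, with the rest of its $m_j$ pixels stacked above its second column. Place the cells side by side from left to right, and let the first be the root. Consecutive cells share exactly $p$ edges, and the short tracks through these edges are disjoint. In terms of the cell values,
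\[
q(v)=\xi\sum_{j\le l}m_jv_j^2-p\sum_{j<l}(v_{j+1}-v_j)^2.
\]
Define $\hat k_l=\xi m_l-p$ and $\hat k_j=\xi m_j-2p-p^2/\hat k_{j+1}$. Then $0\le\hat k_l-k_l<\xi$, and by induction $0\le\hat k_j-k_j\le\frac14(\hat k_{j+1}-k_{j+1})$. Eliminating $v_l,\dots,v_2$ produces the positive pivots $\hat k_l,\dots,\hat k_2$ and the stiffness $\hat k_1+p$. It suffices to take $l\ge2$ with $4^{1-l}\xi\le\eta$.
\end{proof}

The second component has very negative stiffness, although it is stable once its root is held fixed. This is where the hypothesis $\xi<8$ is essential.

\begin{lemma}\label{l:res}
For every $\Lambda>0$ there is a rooted pattern, called a \emph{resonator}, with stiffness at most $-\Lambda$, whose root meets its rightmost column. Its open edges are covered by edge-disjoint tracks, and there is an integer-valued $\zeta\in\cV$ with $(D\zeta)_e\ge1$ on all open edges.
\end{lemma}
\begin{proof}
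Let $P\ge2$ be the integer with
\begin{equation}\label{eq:P}
4+4\cos\frac\pi{P-1}\le\xi<4+4\cos\frac\pi P.
\end{equation}
We alternate thin diagonal cells with bands of $P-2$ diagonals of single pixels. The left inequality in \eqref{eq:P} will make each band stable, and the right one will make the whole pattern unstable.

\emph{Step 1: the cells.} Let $J$ and $w$ be large integers. For $k\in\Z$, take the number $k-1$ if $k\equiv1\pmod P$ and the number $k$ otherwise, and let $\chi(k)$ be its projection onto $[0,JP]$. On the rectangle $[-M,w+M+1]\times[-w-M,JP+M]$, define
\[
\zeta(i,j)=\begin{cases}P\lfloor\chi(1+j)/P\rfloor,&i\le0,\\ \chi(i+j),&1\le i\le w,\\ P\lceil\chi(w+j)/P\rceil,&i>w.\end{cases}
\]
This function is nondecreasing in $i$ and $j$. Call the sets $\{\zeta=aP\}$, $0\le a\le J$, \emph{bars}. A bar meets every column in an interval of at least two pixels, and the intervals in neighboring columns share a row. So bars are connected. The cells are the bars and the remaining single pixels. The function $\zeta$ increases across every open edge, and each row or column that contains an open edge is a track.

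\emph{Step 2: stability with fixed bars.} Suppose that $\xi\ne4$, and let $v\ne0$ vanish on the bars. Then $P\ge3$. The single pixels form mutually nonadjacent bands, so we may assume that $v$ is supported on one band. Let $v_1,\dots,v_{P-2}\in\R^w$ be its values on the diagonals of that band. The adjacency matrix between consecutive diagonals is the identity plus a nilpotent shift, so its norm is some $\vartheta<2$. Each single pixel has four neighbors. Using the top eigenvalue of a path with $P-2$ vertices, we get
\[
q(v)\ge(\xi-4)\|v\|^2-2\vartheta\sum_k\|v_k\|\|v_{k+1}\|\ge\Big(\xi-4-2\vartheta\cos\frac\pi{P-1}\Big)\|v\|^2>0.
\]
The last inequality follows from \eqref{eq:P}, using $\vartheta<2$ if $P\ge4$ and $\xi\ne4$ if $P=3$.

\emph{Step 3: instability with free bars.} Let $\psi(k)=\cos\big(\pi(1-1/P)(k-\frac12)\big)$. Then $\psi(aP)=\psi(aP+1)$. Over a period, $\psi(k)^2$ has mean $\frac12$, and $(\psi(k+1)-\psi(k))^2$ has mean $1+\cos(\pi/P)$. Put $v=\psi(\zeta)$ where $0<\zeta<JP$, and $v=0$ elsewhere. Then $v\in\cV$ and $\|v\|_\infty\le1$. We have $v(i,j)=\psi(i+j)$ for $1\le i\le w$ and $2\le i+j<JP$, and $v$ has only $\mathcal O(J)$ other nonzero values. Counting two edges per pixel gives
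\[
q(v)=\tfrac12wJP\Big(\xi-4-4\cos\frac\pi P\Big)+\mathcal O(w+J).
\]
By \eqref{eq:P}, we can fix $J$ so that $q(v)\le-w$ for all large $w$.

If $\xi=4$, then $P=3$, and we duplicate every column, keeping both copies of a pixel in the same cell. The single pixels become mutually nonadjacent dominoes with six open edges each. Since $2\xi-6>0$, the conclusion of Step~2 holds. In Step~3, each original pixel now accounts for two pixels, one horizontal difference and two vertical differences. The bracket becomes $2\xi-3(2+2\cos\frac\pi3)=-1$, so the conclusion of Step~3 holds too.

\emph{Step 4: the root.} By Step~2, $q$ has a Schur complement $T$ on the $J+1$ bar values. By Step~3, its least eigenvalue is at most $-w/(J+1)$. Let $t$ be the least integer for which $T+\xi tI$ is positive definite. Then $\xi t>w/(J+1)$, and the least eigenvalue of $T+\xi tI$ is at most $\xi$. Hence some diagonal entry of its inverse, say that of bar $a$, is at least $1/((J+1)\xi)$. The Schur complement of $T+\xi tI$ on bar $a$ is thus at most $(J+1)\xi$.

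Extend every bar other than $a$ by a horizontal path of $t$ pixels, going left from its lowest pixel in the leftmost column. These paths are not adjacent to one another. With bar $a$ as the root, we obtain a rooted pattern of stiffness at most $(J+1)\xi-\xi t$. This tends to $-\infty$ as $w\to\infty$.
\end{proof}

Combining the two components gives a small stiffness that can be set precisely.

\begin{lemma}\label{l:leaf}
Given $\sigma\in[1,2]$ and $\eta\in(0,\frac12]$, one can construct in polynomial time a rooted pattern, called a \emph{leaf}, with stiffness in $[\sigma,\sigma+\eta]$ and diameter $\mathcal O(\log(1/\eta))$. It consists of a resonator, a tuner and additional root pixels, and has no further open edges. Its root contains a straight \emph{stem} of more than $M$ pixels that can be continued indefinitely without touching the rest of the leaf.
\end{lemma}
\begin{proof}
Fix a resonator of stiffness $\sigma_1\le-\sigma_0-\xi(2p+M+5)$. It depends only on $\xi$. Place it in the half-plane $i\le0$, with $(0,0)$ in its root. There is an integer $l>M$, bounded by a constant, such that
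\[
\sigma':=\sigma-\sigma_1-\xi(2p+4+l)\in[\sigma_0,\sigma_0+\xi].
\]
Add to the root the pixels $(1,0)$ and $(3,-2p-1)$, the column $\{2\}\times[-2p-1,0]$, and the stem $[3,l+2]\times\{0\}$. These are $2p+4+l$ pixels. Place a tuner for $(\sigma',\eta)$ with its lower left pixel at $(4,-2p-1)$, and merge the roots. The tuner lies in the rows $j\le-3$, so it touches neither the stem nor its continuation.
\end{proof}

We can now realize an arbitrary symmetric matrix.

\begin{lemma}\label{l:univ}
Given a symmetric $n\times n$ matrix $A$ and $\eta\in(0,1)$, one can construct in polynomial time an admissible pattern inside a square of polynomial side, \emph{marked} open edges $e_1,\dots,e_n$, a vector $\zeta\in\cV$ and a number $\tau\in(0,1)$ with the following properties. Write $Bv=(o_{e_i}(Dv)_{e_i})_{i\le n}$.
\begin{enumerate}[(i)]
\item $B\zeta=0$, and $o_e(D\zeta)_e\ge1$ on every unmarked open edge.
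\item $B$ maps $\cV$ onto $\R^n$, and $q_+(v)=q(v)+\|Bv\|^2$ is positive definite on $\cV$.
\item $\min\{q(v):v\in\cV,\ Bv=d\}=\tau\ip d{\hat Ad}$, where $\hat A$ is symmetric and $\|\hat A-A\|\le\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: parameters.} Let $\alpha=1+\sum_{i,j}|A_{ij}|$. For an integer $k$, let $\kappa$ and $\delta$ be as in Lemma~\ref{l:planar}. Let $\tau$ be the largest power of two with $3\tau\alpha^2\le\eta$ and $2\kappa^2\tau\alpha\le\delta^{4n^2+3}$. The matrix
\[
S=(\kappa^{-1}I-\tau A)^{-1}
\]
satisfies $\|S-\kappa I\|\le2\kappa^2\tau\alpha$. Lemma~\ref{l:planar} therefore gives a matrix $G$ of order $\nu$. Both $\nu$ and $\log(1/\tau)$ are bounded by polynomials in $k$ and the input length. Hence some $k$ that is logarithmic in the input length satisfies
\begin{equation}\label{eq:kappa}
\kappa\ge C_0\big(\nu+\log(1/\tau)\big)^4,
\end{equation}
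where $C_0$ is a large constant. Fix the least such $k$. Then $\kappa$ is polynomially bounded, and $G\succeq I$ by diagonal dominance.

\emph{Step 2: the layout.} Draw the graph of $G$ as in Lemma~\ref{l:vis}, and magnify the drawing by $\ell=\lceil C_1\sqrt\kappa\rceil$. The constant $C_1$ is chosen before $C_0$. Extend each vertex segment to the right by $\lfloor\ell/2\rfloor$ pixels. Cut each edge segment in the middle, and give each half to the vertex at its end. Each vertex $a$ now has a cell $X_a$ with $\mathcal O(\nu^2\ell)$ pixels. Each edge of the graph gives one open edge, which lies on its own short track.

The interior of the magnified grid square above the extension of $X_a$ is empty, and these squares are distinct for distinct vertices. In this square we attach the following objects to $X_a$:
\begin{enumerate}[(a)]
\item a tuner of accuracy $\tau^2/2$, whose root becomes part of $X_a$;
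\item a connected block of at most $3\kappa/\xi$ pixels and diameter $\mathcal O(\sqrt\kappa)$, which becomes part of $X_a$;
\item if $a\le n$, a leaf with $\sigma=\kappa/(\kappa-1)$ and accuracy $\tau^2/2$, together with an \emph{arm}. The arm is a straight path of more than $M$ and at most $\mathcal O(\log(1/\tau))$ pixels that continues the stem beyond the bounding box of the leaf. It becomes part of $X_a$, while the root of the leaf remains a separate cell. The edge between stem and arm is the marked edge $e_a$, and it lies on a short track.
\end{enumerate}
To attach an object, rotate it so that its lowest row contains a pixel that is to belong to $X_a$. Place that row two rows above the extension, and insert one connecting pixel. By \eqref{eq:kappa}, all three objects have diameter $\mathcal O(\sqrt\kappa)$. For large $C_1$ they fit side by side with no other contact. The pattern lies in a square of side $\mathcal O(\nu\ell)$.

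It remains to specify the block and the tuner. Choose an integer $m_a$ with
\[
\sigma_a:=G_{aa}+\deg a-\xi m_a\in[\sigma_0,\sigma_0+\xi],
\]
and let $\sigma_a$ be the target of the tuner. For large $C_0$ we have $\kappa/(2\xi)\le m_a\le3\kappa/\xi$. Outside the block and the tuner, $X_a$ has $\mathcal O(\nu^2\sqrt\kappa)$ pixels, which is less than $\kappa/(2\xi)$ by \eqref{eq:kappa}. So we can choose the block so that $X_a$ has exactly $m_a$ pixels outside its tuner.

\emph{Step 3: signs.} On the $n$ resonators, let $\zeta$ be the function of Lemma~\ref{l:res}, shifted by integers so that the $n$ ranges are disjoint. For $a\le n$, give $X_a$ the same value as the root of its leaf. Give all other cells new, distinct integer values. On unmarked open edges put $o_e=\operatorname{sign}(D\zeta)_e$. Choose $o_{e_a}$ so that $(Bv)_a$ is the value of $v$ on the root of leaf $a$ minus its value on $X_a$. The function $\zeta$ is monotone along each track of a resonator, all other tracks are short, and the tracks are edge-disjoint. So the pattern is admissible, and (i) holds.

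\emph{Step 4: the quadratic form.} Passing from $q$ to $q_+$ deletes the terms of the marked edges, which separates the leaves from the rest. Eliminate the nonroot cells of all tuners and leaves, on which the form is positive definite. An open edge between $X_a$ and $X_{a'}$ contributes $-v_a^2-v_{a'}^2+2v_av_{a'}$. What remains of $q_+$ is therefore
\[
\sum_{a,a'\le\nu}\hat G_{aa'}v_av_{a'}+\sum_{a\le n}\hat\sigma_at_a^2,
\]
where $v_a$ is the value on $X_a$ and $t_a$ is the value on the root of leaf $a$. Here $\hat G-G$ is diagonal, and its entries and the numbers $\hat\sigma_a-\kappa/(\kappa-1)$ lie in $[0,\tau^2/2]$. Since $(Bv)_a=t_a-v_a$, this proves (ii).

The minimum of $q_+$ subject to $Bv=d$ is $\ip d{R^{-1}d}$, where $R$ is the leading $n\times n$ block of $\hat G^{-1}$ plus $\operatorname{diag}(1/\hat\sigma_a)$. Because $\hat G\succeq G\succeq I$ and $\hat\sigma_a\ge1$, the matrix $R$ is within $\tau^2$ of
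\[
S^{-1}+(1-\kappa^{-1})I=I-\tau A.
\]
Thus (iii) holds with $\hat A=(R^{-1}-I)/\tau$, since the Neumann series gives $\|\hat A-A\|\le3\tau\alpha^2\le\eta$.
\end{proof}

\begin{theorem}\label{t:main}
Fix a penalty $r$ satisfying Assumption~\ref{a:r}. Consider problem \eqref{eq:main}, with the image $b$ and the tolerance $\varepsilon$ as input.
\begin{enumerate}[(i)]
\item If $\xi\ge8$, then $\cL$ is strongly convex. For the MCP, its minimizer can be computed exactly in polynomial time.
\item If $\xi<8$, then computing an $\varepsilon$-approximate stationary point is CLS-hard.
\item If $\xi<8$ and $r$ is the MCP, then computing an $\varepsilon$-approximate stationary point together with a certificate is CLS-complete. Computing a local minimizer is PLS-hard, and computing a global minimizer is NP-hard. All three statements hold already for images with values in $[-\lambda,18\lambda]$.
\end{enumerate}
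\end{theorem}
\begin{proof}
(i) We have $\|D\|^2=8\cos^2\frac\pi{2N}<8$, so $\cL$ is strongly convex. The MCP can be written as
\begin{equation}\label{eq:huber}
r(t)=|t|+\min_{|a|\le1}\Big\{\frac\xi2a^2-at\Big\}.
\end{equation}
Hence \eqref{eq:main} is equivalent to minimizing
\[
\frac12\|x-b\|^2-\frac1{2\xi}\|Dx\|^2+\frac1{2\xi}\|Dx-\xi a\|^2+\sum_et_e
\]
subject to $-t\le Dx\le t$ and $\|a\|_\infty\le1$. This is a convex quadratic program, which can be solved exactly in polynomial time \cite{KTK}.

(ii) Take an instance $(\Phi,\delta)$ of Lemma~\ref{l:cls}, scaled so that $\|H\|\le1$ and $\|h\|\le1$. Choose $K\ge\max\{5n,8n/\delta\}$, and define $A$ and $c$ by \eqref{eq:Ac}. Apply Lemma~\ref{l:univ} with $\eta=1/K$, and let $\Gamma$ be defined by the resulting $\hat A$.

We first bound the vectors $v\in\cV$ that satisfy
\begin{equation}\label{eq:test}
d:=Bv\ge0,\qquad q(v)+\tau\ip cd\le0.
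\end{equation}
Lemma~\ref{l:univ}(iii) and \eqref{eq:dbound} give $\|d\|\le2\sqrt n$, so $q_+(v)\le2\sqrt n\|c\|+4n$. The form $q_+$ is positive definite and has polynomial encoding length. We can therefore compute an integer $\Lambda$ of polynomial encoding length such that \eqref{eq:test} implies $\|v\|_\infty<\Lambda/2$. By Lemma~\ref{l:univ}(i), the point $\Lambda\zeta+v$ then lies in $\cK$ and satisfies all unmarked inequalities strictly.

Choose $\beta$ in \eqref{eq:cone} so that, up to an additive constant,
\[
\xi\,\Pi(y)=\tfrac12q(y-\Lambda\zeta)+\tau\ip c{By}.
\]
Translate the pattern into a grid $\Omega$ of polynomial side. Define $b$ and $\varepsilon$ by \eqref{eq:image}, with $\theta$ of polynomial encoding length and small enough for Lemma~\ref{l:transfer}. By that lemma, any $\varepsilon$-approximate stationary point yields a KKT point $y$ of \eqref{eq:cone}.

Let $v=y-\Lambda\zeta$ and $d=Bv=By$. Testing the KKT condition with $\Lambda\zeta\in\cK$ gives \eqref{eq:test}. So, near $y$, the cone $\cK$ coincides with $\{y'\in\cV:By'\ge0\}$. Let $Ed$ denote the minimizer in Lemma~\ref{l:univ}(iii), which is linear in $d$. Every element of $\cV$ has a unique form $\Lambda\zeta+Ed+v'$ with $Bv'=0$. In these coordinates, up to a constant,
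\begin{equation}\label{eq:split}
\xi\,\Pi=\tau\,\Gamma(d)+\tfrac12q_+(v').
\end{equation}
Thus $v'=0$ at $y$, and $d$ is a KKT point of $\Gamma$ on $\R^n_+$. Lemma~\ref{l:orthant}(i) turns it into a $\delta$-KKT point of $\Phi$. Every step takes polynomial time.

(iii) For the MCP, the images \eqref{eq:image} have values in $[-1,18]$. To prove membership in CLS, let $\mu=2N/\varepsilon$ and take a rational $U>2\|b\|$. Writing $z=z^+-z^-$, consider the function
\[
\frac12\|x-b\|^2+\frac\mu2\|Dx-z\|^2+\sum_e\Big(z_e^++z_e^-+\frac\xi2a_e^2-a_ez_e\Big),\qquad z^\pm_e\in[0,U],\quad a_e\in[-1,1].
\]
Minimizing over $x$ leaves a quadratic function on a box. Take an exact KKT point of it, with the corresponding $x$, and put $u=\mu(Dx-z)$. Then $x-b+D^*u=0$, and $a_e$ is the minimizer in \eqref{eq:huber} for $t=z_e$.

If $z_e^+>0$, then $u_e+a_e\ge1$, and hence $z_e^-=0$. The symmetric statement holds for $z_e^-$. So $u_ez_e\ge0$, which gives $|z_e|\le|(Dx)_e|$ and $\ip{b-x}x=\ip u{Dx}\ge0$. It follows that $\|x\|\le\|b\|$ and $|z_e|<U$. The upper bounds on $z^\pm$ are therefore inactive, and $u_e+a_e\in\partial|\cdot|(z_e)$. This means that $u_e\in\partial r(z_e)$. Finally, $\|Dx-z\|=\|u\|/\mu\le\varepsilon$. The problem thus reduces to that of Lemma~\ref{l:cls}, and by (ii) it is CLS-complete.

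For minimizers we use the usual quadratic encoding of cuts (see, e.g., \cite{KPP}). Given nonnegative integer weights $w_{ij}$, let
\[
\Phi(z)=\gamma\Big(\frac14\sum_iz_i(1-z_i)-\sum_{i<j}w_{ij}(z_i+z_j-2z_iz_j)\Big),
\]
where $\gamma\in(0,1]$ is small enough that $\|H\|\le1$ and $\|h\|\le1$. Run the construction in (ii) with $K$ a large constant multiple of $n^2/\gamma$, and with $\theta\Lambda(\|\zeta\|_\infty+1)<\xi/2$.

By Lemma~\ref{l:transfer}(ii), a local minimizer of $\cL$ is $x[y]$ for a local minimizer $y$ of \eqref{eq:cone}. By \eqref{eq:split}, $d=By$ is a local minimizer of $\Gamma$ on $\R^n_+$. Since $H_{ii}=-\gamma/2$, Lemma~\ref{l:orthant} gives a binary $(\gamma/2)$-KKT point $\bar z$, which defines a cut. Let $g_i\in\Z$ be the gain in cut weight from moving vertex $i$. The inward derivative of $\Phi$ along coordinate $i$ is $\gamma(\frac14-g_i)\ge-\gamma/2$, so $g_i\le0$. The cut is locally maximal, and finding such a cut is PLS-complete \cite{SY}.

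Suppose now that $x[y]$ is a global minimizer. Let $d^*$ minimize $\Gamma$ on $\R^n_+$. Then $Ed^*$ satisfies \eqref{eq:test}, so $y^*=\Lambda\zeta+Ed^*$ lies in $\cK$ and $\theta\|y^*\|_\infty<\xi/2$. Comparing $\cL(x[y])$ with $\cL(x[y^*])$ gives $\Gamma(d)\le\Gamma(d^*)$. By Lemma~\ref{l:orthant}(iii), $\Phi(\bar z)<\min_{[0,1]^m}\Phi+\gamma$. Hence $\bar z$ is a maximum cut, which is NP-hard to find.
\end{proof}

\begin{remark}\label{r:scope}
Theorem~\ref{t:main} is a worst-case statement about high accuracy. The gray levels and the tolerance in \eqref{eq:image} have polynomially many bits. For the tolerance this is to be expected, since on images with bounded gray levels variable smoothing needs a number of iterations polynomial in $N$ and $1/\varepsilon$ \cite{BW}. The theorem shows that, for $\xi<8$, no algorithm can replace $1/\varepsilon$ by $\log(1/\varepsilon)$ in a polynomial running time, unless all of CLS is solvable in polynomial time. It does not determine the best power of $1/\varepsilon$.
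\end{remark}

\section{Examples}\label{sec:ex}

\begin{example}
The logarithmic, fractional and exponential penalties are given by
\[
\varphi(t)=\xi\lambda^2\log\Big(1+\frac t{\xi\lambda}\Big),\qquad
\varphi(t)=\frac{\lambda t}{1+t/(2\xi\lambda)},\qquad
\varphi(t)=\xi\lambda^2\big(1-e^{-t/(\xi\lambda)}\big).
\]
The first is applied to image differences in \cite{BS}. The second is used in \cite{CJL}, under the name transformed $\ell_1$. In each case $\varphi$ is smooth, $\varphi'(0)=\lambda$, $-1/\xi=\varphi''(0)\le\varphi''\le0$, and $0\le\varphi'(t)=\mathcal O(1/t)$. So Assumption~\ref{a:r} holds for rational $\lambda$ and $\xi$. Each of the three models is strongly convex for $\xi\ge8$, and its approximate stationary points are CLS-hard to compute for $\xi<8$.
\end{example}

\begin{example}
The denoising experiment of Long et al.\ \cite{LZLDP} uses the coupled model
\[
\cL^\mu(x,y)=\frac12\|x-b\|^2+\sum_er(y_e)+\frac\mu2\|y-Dx\|^2.
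\]
Suppose that $\mu\ge\max\{1,4N\lambda/\varepsilon\}$ and $\operatorname{dist}(0,\partial\cL^\mu(x,y))\le\varepsilon/4$. Then there is $u$ with $u_e\in\partial r(y_e)$ such that
\[
\|u-\mu(Dx-y)\|\le\varepsilon/4,\qquad\|x-b+\mu D^*(Dx-y)\|\le\varepsilon/4.
\]
Since $\|D\|<3$ and $\|u\|\le2N\lambda$, the pair $(y,u)$ is a certificate for $x$ in the sense of Definition~\ref{d:stat}. Hence, when $\mu$ is part of the input, computing an approximate stationary point of the coupled model is CLS-hard for every fixed rational $\xi<8$. This holds although the data term and the coupling term are convex quadratics and all proximal maps are explicit for the MCP.
\end{example}

\section{Conclusion}

For denoising with the minimax concave penalty, stationary points, local minimizers and global minimizers all become hard to compute as soon as the energy ceases to be convex on large grids. The classical restriction $\xi\ge8$ therefore cannot be relaxed by any fixed amount if highly accurate solutions are required in polynomial time, unless all of CLS is tractable. Our argument uses a kink at the origin with negative curvature next to it, and penalizes horizontal and vertical differences separately. It leaves open the isotropic model, the SCAD penalty, smooth penalties, the coupled model with fixed $\mu$, and images with a bounded number of gray levels.

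\end{document}
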